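\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Plan}{\mathsf{Plan}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Imitation without Compounding Error:\\ Sharp Stability Bounds for Linear Barrier Model Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
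Guarantees for imitation learning in continuous control rely on an expert that damps perturbations. For log-barrier Model Predictive Control (MPC), the existing guarantee assumes stability and uses a gain that is exponential in the length of the rollout. We show that the barrier itself provides the stability. Consider a uniformly stabilizable linear time-varying system with bounded polytopic constraints and smooth strongly convex costs, started from a state where the constraints can be met forever with a fixed margin. Let there be $m$ constraints per step, let the barrier weight be $\eta\le 1/m$, and let the prediction horizon be at least of order $\eta^{-1/2}\log(1/\eta)$. Then barrier MPC, with no terminal cost or terminal constraint, is recursively feasible, forgets perturbations at rate $\sqrt\eta$, and has local incremental gain $O(\eta^{-3/4})$. Both exponents are sharp in the worst case. The constraints may be degenerate and may bind at every step.

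Consequently, a smooth policy that matches the expert's inputs and Jacobians along a demonstration, to an accuracy polynomial in $\eta$, follows that demonstration and satisfies the constraints however long the rollout is. Under the same assumptions this fails for exact MPC and for randomized smoothing. We also show that with $T$ steps of preview, barrier MPC has long-run regret $O(m\log^2T/T^2)$ per step, and that no controller improves on the order $T^{-2}$.
\end{abstract}

\section{Introduction}

In imitation learning, a policy is fitted to states visited by an expert and is then run on the states that it visits itself. Its errors can therefore accumulate \cite{ross}, and with continuous actions they can do so exponentially fast \cite{pitfalls}. Taylor series imitation learning \cite{tasil} prevents this when the expert is smooth and incrementally stable. If input perturbations move the expert's trajectory by at most $\gamma$ times their size, it suffices to match the expert's values and Jacobians to an accuracy polynomial in $1/\gamma$.

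Constrained MPC is a natural expert, since it is expensive to run, but it is not smooth. Pfrommer, Padmanabhan, Ahn, Umenberger, Marcucci, Mhammedi and Jadbabaie \cite{source} proposed imitating barrier MPC \cite{wills} instead, and proved that it is smooth. The stability half of the argument is much less complete. They assume input-to-state stability, and the linear gain that they derive from it for a rollout of length $K$ is $(1+\|A\|+(1+L)\|B\|)^K$, where $L$ is a Lipschitz constant of the policy \cite[Section 4.4]{source}. With this gain, their sample bound is exponential in $K$. Their smoothness bound also involves maxima over all linearly independent sets of constraints, and the radii of the polytope of input sequences. All of these can deteriorate with the prediction horizon. Finally, they observe experimentally that barrier MPC is easier to imitate than randomized smoothing, but their example against the latter needs a large smoothing radius.

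Other results on MPC do not supply the missing gain. Barrier MPC stabilizes an interior equilibrium when given suitable terminal ingredients \cite{wills,feller}, and exact MPC does so without them at long horizons \cite{boccia}. These results compare a trajectory with the equilibrium, rather than with another trajectory. Sufficient conditions for contraction of regularized MPC are developed in \cite{shima}. Guarantees for learned MPC such as \cite{hertneck,liyou} control the approximation error on a whole region or along the learner's own rollouts. Exponential decay of sensitivity, which is closest to what we need, is known without constraints \cite{lin21} and under uniform linear independence of the active constraints \cite{shin,lin22}. It can fail for exact MPC when that condition is dropped \cite{lin22}.

\paragraph{Our Contributions.}
We work under Assumption~\ref{ass:main}, which asks for bounded data, smooth strongly convex costs and uniform stabilizability, and we start from states that admit a trajectory with a fixed constraint margin. A single number $\Gamma$ quantifies these conditions. Our constants are polynomial in $\Gamma$ and have no other dependence on the dimensions, the number of constraints, the prediction horizon or the rollout length.

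Our main result, Theorem~\ref{thm:main}, applies when $\eta\le1/m$ and $T\gtrsim\eta^{-1/2}\log(1/\eta)$. It states that barrier MPC is recursively feasible and that its closed loop satisfies
\[
\Big\|\frac{\partial x_t}{\partial x_s}\Big\|\lesssim \eta^{-1/2}e^{-c\sqrt\eta\,(t-s)},
\qquad \gamma\lesssim\eta^{-3/4}.
\]
Theorem~\ref{thm:sharp} shows that none of the three exponents can be improved. Near the closed-loop trajectory, the Hessian of the policy is $O(\eta^{-3/2})$. For a learner that is equally smooth, value errors of order $\eta^3$ and Jacobian errors of order $\eta^{3/4}$ are then tolerated for all time, and no constraint is violated (Corollary~\ref{cor:learn}).

Neither exact MPC nor randomized smoothing has such a guarantee. Under the same assumptions, exact MPC can amplify errors exponentially and can lose feasibility at every prediction horizon (Proposition~\ref{prop:exact}). Randomized smoothing can destabilize a locally stable MPC at every sufficiently small radius (Proposition~\ref{prop:rs}). The barrier also costs little in performance. With $\eta$ tuned to $T$, its worst-case regret has the best dependence on $T$ among all controllers with $T$ steps of preview, up to a factor $\log^2T$ (Theorem~\ref{thm:regret}).

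As in \cite{source}, the key quantity is the distance from the barrier solution to the boundary of the constraints. We prove that every residual of a plan is at least $c\eta$ regardless of the plan's length, provided that the costates at its two ends are controlled (Theorem~\ref{thm:residual}). The barrier problem then behaves like an unconstrained problem with condition number $O(1/\eta)$. Several classical ideas enter the proofs. These are Slater's bound on multipliers, the telescoping of price--state products from turnpike theory \cite{mckenzie}, decay at the inverse square root of the condition number \cite{demko}, and the small-gain induction of \cite{tasil}.

\section{Problem Setup and Background}

Norms are Euclidean for vectors and induced for matrices and tensors. We write $a_\pm=\max\{\pm a,0\}$. A \emph{trajectory} is a sequence $z_t=(x_t,u_t)\in\R^{d_x}\times\R^{d_u}$ with
\[
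x_{t+1}=A_tx_t+B_tu_t+w_t ,
\]
where the drift $w_t$ is part of the problem data. Set $M_t=[A_t\ \ B_t]$ and $E=[I\ \ 0]$. Step $t$ has a cost $\ell_t(z)$ and $m$ \emph{residuals} $\phi_{t,i}(z)=b_{t,i}-g_{t,i}^\top z$, which define the polytope $\Z_t=\{z:\phi_{t,i}(z)\ge0\text{ for all }i\}$. A trajectory is \emph{feasible} if its residuals are nonnegative and \emph{strictly feasible} if they are positive.

\begin{assumption}\label{ass:main}
There is a number $\Gamma\ge2$ such that, with $\theta=1-1/\Gamma$, the following hold for all $t\ge s\ge0$.
\begin{enumerate}[(i)]
\item $\|M_t\|\le\Gamma$ and $\|g_{t,i}\|\le1$. The set $\Z_t$ is nonempty and lies in the ball of radius $\Gamma$ about the origin.
\item $\ell_t$ is $C^3$, and on $\Z_t$ we have $\|\nabla\ell_t\|\le\Gamma$, $I\preceq\nabla^2\ell_t\preceq\Gamma I$ and $\|\nabla^3\ell_t\|\le\Gamma$.
\item There are matrices $J_t^\circ$ with $\|J_t^\circ\|\le\Gamma$ such that the transition matrices $\Psi(t,s)$ of the system $\xi_{t+1}=(A_t+B_tJ_t^\circ)\xi_t$ satisfy $\|\Psi(t,s)\|\le\Gamma\theta^{t-s}$.
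\end{enumerate}
We denote by $\X_0$ the convex set of initial states from which some infinite trajectory has all residuals at least $1/\Gamma$.
\end{assumption}

The feedback $J^\circ$ need not respect the constraints, and the controller does not use it. Throughout, $C$ and $1/c$, with or without subscripts, are positive quantities bounded by absolute polynomials in $\Gamma$. Unsubscripted constants may change from line to line. We always take $0<\eta\le1/m$. Boundedness of $\Z_t$ forces $m\ge3$, so $\log(1/\eta)\ge1$.

\begin{problem}[Barrier MPC]\label{prob:mpc}
Let $\ell_t^\eta=\ell_t-\eta\sum_{i=1}^m\log\phi_{t,i}$. The problem $\Plan(s,n,x,p)$ is to minimize
\[
\sum_{t=s}^n\ell_t^\eta(z_t)+p^\top x_{n+1}
\]
over strictly feasible trajectories on $[s,n]$ with $x_s=x$. The barrier MPC policy $\pi_s^\eta(x)$ with prediction horizon $T$ is the first input of the solution of $\Plan(s,s+T,x,0)$.
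\end{problem}

\emph{Exact MPC} instead minimizes $\sum_{t=s}^{s+T}\ell_t(z_t)$ over feasible trajectories. Both policies use only the data of steps $s,\dots,s+T$.

This setting includes the controller of \cite{source} for a stabilizable time-invariant problem with the origin inside the constraints. Its recentering term is linear, has bounded gradient because $m\eta\le1$, and can be absorbed into $\ell_t$. In that case, scaling feasible trajectories toward the origin shows that $\X_0$ contains any given compact subset of the interior of the maximal control invariant set, once $\Gamma$ is large enough. The setting also includes the tracking of bounded references that cannot be reached.

\subsection{Optimality Conditions}

If $\Plan(s,n,x,p)$ has a strictly feasible trajectory, it has a unique solution, which is $C^2$ in $(x,p)$ by the implicit function theorem. Define the multipliers
\[
\lambda_{t,i}=\eta/\phi_{t,i}(z_t),\qquad \Lambda_t=\textstyle\sum_i\lambda_{t,i}.
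\]
A strictly feasible trajectory from $x$ is the solution if and only if there are costates $p_s,\dots,p_{n+1}$, with $p_{n+1}=p$, such that
\begin{equation}\label{eq:kkt}
\nabla\ell_t(z_t)+\sum_i\lambda_{t,i}g_{t,i}+M_t^\top p_{t+1}=E^\top p_t,\qquad s\le t\le n.
\end{equation}
We call such a pair $(z,p)$ an \emph{extremal}. Its restriction to a subinterval is again an extremal. If $\tilde z$ is any trajectory and $\mu_t=\ip{p_t}{x_t-\tilde x_t}$, then pairing \eqref{eq:kkt} with $z_t-\tilde z_t$ gives
\begin{equation}\label{eq:pair}
\mu_t-\mu_{t+1}=\ip{\nabla\ell_t(z_t)}{z_t-\tilde z_t}+\sum_i\lambda_{t,i}\phi_{t,i}(\tilde z_t)-m\eta .
\end{equation}

\section{Motivating Stability: Imitation Learning Frameworks}

\subsection{Taylor Series Imitation Learning}

We write $\zeta_t=(\xi_t,v_t)$ for a deviation of the state and the input. Under linear feedback $J_t$ and input errors $d_t$, deviations obey
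\begin{equation}\label{eq:lin}
\xi_{t+1}=A_t\xi_t+B_tv_t,\qquad v_t=J_t\xi_t+d_t .
\end{equation}

\begin{definition}
The matrices $(J_t)$ have \emph{gain} $\gamma$ if every solution of \eqref{eq:lin} with $\xi_0=0$ satisfies $\|\zeta_t\|\le\gamma\max_{j\le t}\|d_j\|$ for all $t$.
\end{definition}

The next lemma is the argument of \cite{tasil} in the form that we need.

\begin{lemma}\label{lem:smallgain}
Let $z$ be a trajectory on $[0,K]$ and let $(J_t)_{t\le K}$ have gain $\gamma$. Suppose that policies $\hat\pi_t$ satisfy
\[
\|\hat\pi_t(x_t+\xi)-u_t-J_t\xi\|\le\epsilon+\frac{\|\xi\|}{2\gamma}\qquad\text{whenever }\|\xi\|\le2\gamma\epsilon .
\]
Then their closed loop $\hat z$ from $x_0$ satisfies $\|\hat z_t-z_t\|\le2\gamma\epsilon$ for $t\le K$. Moreover, any matrices $J_t'$ with $\|J_t'-J_t\|\le1/(2\gamma)$ have gain $2\gamma$.
\end{lemma}
\begin{proof}
The deviation $\hat z-z$ solves \eqref{eq:lin} with $d_t=\hat\pi_t(x_t+\xi_t)-u_t-J_t\xi_t$. Suppose that $\|d_j\|\le2\epsilon$ for $j<t$. Since $\xi_t$ does not depend on $d_t$, we have $\|\xi_t\|\le2\gamma\epsilon$, and so $\|d_t\|\le2\epsilon$. Induction proves the first claim. For the second, apply the first on $[0,t]$ to $\hat\pi_j(x_j+\xi)=u_j+J_j'\xi+d_j'$, with $\epsilon=\max_{j\le t}\|d_j'\|$.
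\end{proof}

What remains is to find an expert whose Jacobians have a small gain. We first rule out two candidates.

\subsection{First Approach: Exact MPC}

The following system appears in most of our lower bounds.

\begin{example}[Opposed thrusters]\label{ex:thrust}
For a sequence $a_t\in\{0,1,2\}$, let
\[
x_{t+1}=a_tx_t+u_t^{(1)}-u_t^{(2)},\qquad |x|\le1,\quad u\in[0,1]^2,\qquad \ell_t(z)=\tfrac12\|z\|^2+u^{(1)}+u^{(2)}.
\]
Assumption~\ref{ass:main} holds with $m=6$, $\Gamma=4$ and $J_t^\circ=(-a_t,0)^\top$. The constant input $(\frac12,\frac12)$ shows that $0\in\X_0$.
\end{example}

\begin{proposition}\label{prop:exact}
There are instances of Assumption~\ref{ass:main}, with an absolute constant $\Gamma$ and with $x_0\in\X_0$, on which exact MPC behaves as follows for every $T\ge1$.
\begin{enumerate}[(i)]
\item For each $k$, on an instance depending on $k$, a constant policy matches the demonstrated Jacobians exactly and the demonstrated inputs to within $\epsilon$, yet deviates by $(2^k-1)\epsilon$ at time $k$.
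\item On one time-invariant instance, the MPC problem is infeasible at time $1$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) In Example~\ref{ex:thrust}, take $a_t=2$ for $t<k$ and $a_t=0$ afterwards. If $|x|<4^{-k-1}$, the plan with zero inputs is feasible. At that plan, the derivative of the quadratic cost in any input has magnitude at most $4^{k+1}|x|<1$, while the linear cost has derivative $1$. The plan is therefore optimal. The demonstration from $0$ thus has zero states, inputs and Jacobians. The policy $\hat\pi\equiv(\epsilon,0)$ reaches $x_k=(2^k-1)\epsilon$.

(ii) Take $x_{t+1}=2x_t+u_t$ with $|x|\le2$, $|u|\le1$, $\ell=\frac12(x-6)^2+\frac12u^2$ and $x_0=\frac12$. The input $-\frac12$ holds the state at $x_0$, so $x_0\in\X_0$. Feasible plans satisfy $x_{t+1}-1\ge2(x_t-1)$, and hence $x_t\le1+2^{t-T}$. One feasible plan attains all these bounds for $1\le t\le T$. Written in terms of the states, the cost has partial derivatives $x_t-6+u_{t-1}-2u_t<0$ on the feasible set, so that plan is optimal. It leads to $x_1=1+2^{1-T}$, whereas feasibility of the next problem requires $x_1\le1+2^{-T}$.
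\end{proof}

\subsection{Second Approach: Randomized Smoothing}

Randomized smoothing \cite{duchi} replaces the exact MPC law $\pi$ by $\pi^{\rm rs}(x)=\mathbb E\,\pi(x+\sigma\omega)$ for a random variable $\omega$. It can create an instability that $\pi$ does not have.

\begin{proposition}\label{prop:rs}
Let $x_{t+1}=-32x_t+u_t$ with $|x|\le1$, $u\in[0,1]$, $\ell=\frac12\|z\|^2$ and $T\ge2$. Assumption~\ref{ass:main} holds with an absolute $\Gamma$ for which $\X_0$ contains a neighborhood of $0$. Near $0$, two steps of exact MPC form a linear contraction.

Let $\omega$ have any symmetric log-concave density supported in $[-1,1]$. For every sufficiently small $\sigma>0$, the closed loop of $\pi^{\rm rs}$ has an equilibrium in $(0,\sigma)$ with derivative at most $-2$. On the demonstration that starts there, an affine policy with exact Jacobians and input error $\epsilon$ deviates by at least $(2^t-1)\epsilon/33$ at time $t$.
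\end{proposition}
\begin{proof}
From any small $x_0$, the input $\frac1{66}+32x_0$ reaches the interior steady state $(\frac1{66},\frac12)$. This gives the claim about $\X_0$.

Put $a=32$. Near $0$ only the constraint $u\ge0$ matters. By induction, the optimal cost with $j$ steps remaining is $\frac12P_j^\pm x^2$ for $\pm x\ge0$, where
\[
P_1^\pm=1,\qquad P_{j+1}^-=1+a^2P_j^+,\qquad P_{j+1}^+=1+\frac{a^2P_j^-}{1+P_j^-}.
\]
The policy is $\pi(x)=kx_+$, where $k=a-\beta$ and $\beta=a/(1+P_T^-)\le a/(2+a^2)$. Two steps multiply the state by $a\beta<1$, and $k>31$.

By symmetry of $\omega$, the smoothed closed loop is $x\mapsto-\beta x+k\,\mathbb E(\sigma\omega-x)_+$. Let $F(y)=\Pr(\omega>y)$. There is an equilibrium at $\sigma y$, where $y\in(0,1)$ solves
\[
(1+\beta)y=k\int_y^\infty F(r)\,dr .
\]
Put $q=F(y)\in(0,\frac12)$. The function $F$ is log-concave and $F(0)=\frac12$, so $F(r)\le q(2q)^{(r-y)/y}$ for $r\ge y$. Integrating gives $kq\ge\log\frac1{2q}$. If $kq<2$, the right side exceeds $\log(k/4)>2$, a contradiction. The derivative at the equilibrium is therefore $-\rho$, with $\rho=\beta+kq\in[2,32]$. Under the tangent of $\pi^{\rm rs}$ shifted by $\epsilon$, the deviation at time $t$ is $\epsilon(1-(-\rho)^t)/(1+\rho)$.
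\end{proof}

If only the constraint $u\ge0$ is kept, the same computation gives an unstable equilibrium for every $\sigma>0$, and it also covers the Gaussian kernel.

\section{Our Approach to Stability: Barrier MPC}

Assumption~\ref{ass:main} is in force throughout this section. Three elementary lemmas on sequences are proved in Appendix~\ref{app}.

\subsection{Residual Bound for Barrier MPC}

Summing \eqref{eq:pair} bounds the total of all multipliers by a multiple of the length of the plan. This still allows that total to be concentrated at one step. Stabilizability excludes such concentration.

\begin{theorem}\label{thm:residual}
Let $(z,p)$ be an extremal on $[s,n]$, and let $\tilde z$ be a trajectory on $[s,n]$ whose residuals are all at least $1/\Gamma$. Suppose that $\ip{p_s}{x_s-\tilde x_s}\le D$ and $\|p_{n+1}\|\le D$. Then, for $s\le t\le n$ and all $i$,
\[
\|p_t\|+\Lambda_t\le C(1+D),\qquad\text{and hence}\qquad \phi_{t,i}(z_t)\ge\frac{\eta}{C(1+D)} .
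\]
\end{theorem}
\begin{proof}
Let $\mu_t=\ip{p_t}{x_t-\tilde x_t}$. By \eqref{eq:pair} and $m\eta\le1$,
\begin{equation}\label{eq:mudrop}
\mu_t-\mu_{t+1}\ge\Lambda_t/\Gamma-3\Gamma^2 .
\end{equation}
Define $S_{n+1}=\|p_{n+1}\|$ and $S_t=1+\Lambda_t+\theta S_{t+1}$. Since $\|\nabla\ell_t^\eta(z_t)\|\le\Gamma(1+\Lambda_t)$, Lemma~\ref{lem:costate} gives $\|p_t\|\le2\Gamma^3S_t$. Also $\|x_t-\tilde x_t\|\le2\Gamma^2$ for $s\le t\le n+1$. The potential
\[
\nu_t=\Gamma\mu_t-\theta S_t
\]
therefore satisfies $|\nu_t|\le5\Gamma^6S_t$ on this range. By \eqref{eq:mudrop} and the recursion for $S_t$,
\begin{equation}\label{eq:nudrop}
\nu_t-\nu_{t+1}\ \ge\ \frac{S_t}\Gamma-4\Gamma^3\ \ge\ \frac{|\nu_t|}{5\Gamma^7}-4\Gamma^3 .
\end{equation}
At the two ends we have $\nu_s\le\Gamma D$ and $\nu_{n+1}\ge-5\Gamma^6D$. Lemma~\ref{lem:scalar} now gives $|\nu_t|\le C(1+D)$ for all $t$. The first inequality of \eqref{eq:nudrop} then gives $S_t\le C(1+D)$, which bounds both $\Lambda_t$ and $\|p_t\|$.
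\end{proof}

\subsection{Derivative Bounds for Barrier MPC}

When $\Lambda_t\le C$, the Hessian of the stage cost satisfies
\begin{equation}\label{eq:W}
I\preceq W_t:=\nabla^2\ell_t(z_t)+\eta^{-1}\sum_i\lambda_{t,i}^2\,g_{t,i}g_{t,i}^\top\preceq\kappa I,\qquad\kappa=C/\eta .
\end{equation}
Call $\zeta$ a \emph{variation} if $\xi_{t+1}=M_t\zeta_t$, and call $\|\zeta\|_W^2=\sum_t\zeta_t^\top W_t\zeta_t$ its \emph{energy}.

\begin{lemma}\label{lem:deriv}
Suppose that the solution of $\Plan(s,n,x,0)$ has $\Lambda_t\le C$ for all $t$. Let $\dot z$ and $\ddot z$ be its first and second derivatives in $x$ along a unit vector $h$. Then $\dot z$ has the least energy among variations with $\xi_s=h$, and
\[
\|\dot z\|_W\le C\eta^{-1/2},\qquad\|\ddot z\|_W\le C\eta^{-3/2}.
\]
\end{lemma}
\begin{proof}
Optimality says that $\sum_t\ip{\nabla\ell_t^\eta(z_t)}{\zeta_t}=0$ for every variation with $\xi_s=0$. Differentiating once shows that $\dot z$ is $W$-orthogonal to these variations, which is the least-energy property. The variation generated from $h$ by the feedback $J^\circ$ has energy at most $C\kappa$. This proves the first bound.

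Now differentiate twice and take $\zeta=\ddot z$, which is a variation starting from $0$. We obtain
\[
\|\ddot z\|_W^2=-\sum_t\nabla^3\ell_t[\dot z_t,\dot z_t,\ddot z_t]-2\sum_{t,i}\frac{\eta(g_{t,i}^\top\dot z_t)^2}{\phi_{t,i}^2}\cdot\frac{g_{t,i}^\top\ddot z_t}{\phi_{t,i}} .
\]
We have $\|\ddot z_t\|\le\|\ddot z\|_W$ and $|g_{t,i}^\top\ddot z_t|/\phi_{t,i}\le\eta^{-1/2}\|\ddot z\|_W$. Hence $\|\ddot z\|_W\le(\Gamma+2\eta^{-1/2})\|\dot z\|_W^2$.
\end{proof}

\subsection{Comparison with a Single Long Plan}

Fix $x_0\in\X_0$, a trajectory $\tilde z$ from $x_0$ with residuals at least $1/\Gamma$, and a rollout length $K$. Let $\bar n=K+T+1$ and let $(\bar z,\bar p)$ solve $\Plan(0,\bar n,x_0,0)$. Theorem~\ref{thm:residual} applies with $D=0$, so
\begin{equation}\label{eq:C1}
\|\bar p_t\|+\bar\Lambda_t\le C_1\qquad\text{for }0\le t\le\bar n .
\end{equation}
Let $\bar\pi_s(x)$ be the first input of $\Plan(s,\bar n,x,0)$. Then $\bar\pi_s(\bar x_s)=\bar u_s$, and we put $\bar J_s=\partial_x\bar\pi_s(\bar x_s)$. We first prove stability for these Jacobians, and then show that $\pi_s^\eta$ is close to $\bar\pi_s$.

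\begin{lemma}\label{lem:long}
The matrices $(\bar J_t)$ have gain $\gamma_0=C\eta^{-3/4}$. Solutions of \eqref{eq:lin} with $J=\bar J$ and $d=0$ satisfy
\begin{equation}\label{eq:free}
\|\zeta_t\|\le C\eta^{-1/2}e^{-c\sqrt\eta(t-s)}\|\xi_s\|,\qquad s\le t\le\bar n .
\end{equation}
\end{lemma}
\begin{proof}
Take $W_t$ along $\bar z$. By Lemma~\ref{lem:deriv}, the $\bar J_t$ are the optimal feedback matrices of the linear quadratic problem with stage costs $e_t=\zeta_t^\top W_t\zeta_t$, and its Riccati matrices satisfy $0\preceq P_t\preceq C\kappa I$, with $P_{\bar n+1}=0$.

A solution of \eqref{eq:lin} with $d_t=0$ for $t\ge s$ is optimal for this problem on $[s,\bar n]$. It therefore solves the system \eqref{eq:ham} of Lemma~\ref{lem:decay} with zero terminal costate. That lemma gives \eqref{eq:free}. Since $\ip{\psi_s}{\xi_s}=\sum_{j\ge s}e_j$ in its notation, it also gives
\begin{equation}\label{eq:tail}
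\|\zeta_t\|^2\le Ce^{-c\sqrt\eta(t-s)}\sum_{j\ge s}e_j .
\end{equation}

For general $d$, completing the square yields
\[
e_t+\xi_{t+1}^\top P_{t+1}\xi_{t+1}=\xi_t^\top P_t\xi_t+d_t^\top\big((W_t)_{uu}+B_t^\top P_{t+1}B_t\big)d_t .
\]
So $\sum_te_t\le C\kappa\sum_t\|d_t\|^2$ when $\xi_0=0$. Fix $t$, and assume that $\|d_j\|\le1$ for $j\le t$ and $d_j=0$ afterwards. Let $h=\lceil\eta^{-1/2}\rceil$, and split $d$ over the blocks $(t-(i+1)h,\,t-ih]$ for $i\ge0$. The response to each block has energy at most $C\kappa h\le C\eta^{-3/2}$. At time $t$, the response to block $i$ has norm at most $C\eta^{-3/4}e^{-ci}$. For $i=0$ this follows from $\|\zeta_t\|^2\le e_t$, and for $i\ge1$ from \eqref{eq:tail} with $s=t-ih+1$. Summing over $i$ gives the gain.
\end{proof}

\begin{lemma}\label{lem:tube}
Let $T\ge C\eta^{-1/2}\log(1/\eta)$, $s\le K$ and $\|x-\bar x_s\|\le c_1\eta$. For $n\in\{s+T,\bar n\}$, the problem $\Plan(s,n,x,0)$ has a solution, which satisfies $\|p_t\|+\Lambda_t\le C_2$ for all $t$. Moreover,
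\[
\|\pi_s^\eta(x)-\bar\pi_s(x)\|\le\varepsilon_T:=Ce^{-c\sqrt\eta\,T}.
\]
\end{lemma}
\begin{proof}
We first note how two extremals $(z,p)$ and $(z',p')$ on a common interval are related. Their multipliers satisfy $\lambda_{t,i}-\lambda_{t,i}'=\eta^{-1}\lambda_{t,i}\lambda_{t,i}'\,g_{t,i}^\top(z_t-z_t')$. Subtracting the equations \eqref{eq:kkt} shows that $(z-z',p-p')$ solves \eqref{eq:ham} with
\begin{equation}\label{eq:secant}
W_t=\int_0^1\nabla^2\ell_t\big(z_t'+r(z_t-z_t')\big)\,dr+\eta^{-1}\sum_i\lambda_{t,i}\lambda_{t,i}'\,g_{t,i}g_{t,i}^\top .
\end{equation}
Here $I\preceq W_t\preceq(\Gamma+\Lambda_t\Lambda_t'/\eta)I$. The terminal states differ by at most $2\Gamma^2$.

For $\tau\in[0,1]$, consider
\[
\Plan\big(s,\ n,\ \bar x_s+\tau(x-\bar x_s),\ (1-\tau)\bar p_{n+1}\big).
\]
Add to $\bar z$ the variation that $J^\circ$ generates from $\tau(x-\bar x_s)$. This changes each residual by at most $2\Gamma^2c_1\eta$. By \eqref{eq:C1}, the result is strictly feasible if $c_1$ is small. Each of these problems thus has a solution $(z,p)$, which is continuous in $\tau$ and agrees with $(\bar z,\bar p)$ at $\tau=0$.

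Suppose that $\|p_s-\bar p_s\|\le1$ at some $\tau$. Theorem~\ref{thm:residual} applies with $D=2\Gamma(C_1+1)$ and gives $\|p_t\|+\Lambda_t\le C_2$. Lemma~\ref{lem:decay}, applied through \eqref{eq:secant} with $\kappa=\Gamma+C_1C_2/\eta$, then gives
\[
\|p_s-\bar p_s\|^2\le C\eta^{-2}\|x-\bar x_s\|^2+C\eta^{-1}e^{-c\sqrt\eta\,T}.
\]
These constants do not depend on $c_1$ or $T$. The right side is at most $\frac14$ when $c_1$ is small and the constant in the hypothesis on $T$ is large. So the continuous function $\tau\mapsto\|p_s-\bar p_s\|$ starts at $0$ and takes no value in $(\frac12,1]$. It is therefore at most $\frac12$ at $\tau=1$, and the bound $C_2$ holds there.

Finally, compare the solutions for $n=s+T$ and $n=\bar n$ on $[s,s+T]$. They have the same initial state, and their costates at time $s+T+1$ differ by at most $C_2$. Lemma~\ref{lem:decay} at $t=s$ gives the last claim.
\end{proof}

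\subsection{Main Result: Stability Bound for Barrier MPC}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:main} hold, and let $x_0\in\X_0$, $0<\eta\le1/m$ and $T\ge C_*\eta^{-1/2}\log(1/\eta)$. Then the closed loop $z_t=(x_t,\pi_t^\eta(x_t))$ of barrier MPC has the following properties.
\begin{enumerate}[(i)]
\item \emph{Feasibility.} It is defined for all $t\ge0$, and all its residuals are at least $c\eta$.
\item \emph{Smoothness.} On the ball of radius $r_\eta=c\eta$ about $x_t$, the policy $\pi_t^\eta$ is defined and $C^2$, with $\|\partial_x\pi_t^\eta\|\le C\eta^{-1/2}$ and $\|\partial_x^2\pi_t^\eta\|\le C\eta^{-3/2}$.
\item \emph{Forgetting.} For all $t\ge s\ge0$,
\[
\|\partial z_t/\partial x_s\|\le C\eta^{-1/2}e^{-c\sqrt\eta(t-s)}.
\]
The closed loop $z'$ from any other $x_0'\in\X_0$ satisfies $\|z_t-z_t'\|\le C\eta^{-1/2}e^{-c\sqrt\eta\,t}\|x_0-x_0'\|$.
\item \emph{Gain.} The Jacobians $J_t=\partial_x\pi_t^\eta(x_t)$ have gain $\gamma=C\eta^{-3/4}$. If errors of norm at most $\epsilon\le c\eta^3$ are added to the inputs, the perturbed closed loop is strictly feasible and stays within $2\gamma\epsilon$ of $z_t$ for all $t$.
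\item \emph{Cost.} For every $K$ and every feasible trajectory $y$ on $[0,K-1]$ from $x_0$,
\[
\sum_{t<K}\ell_t(z_t)\le\sum_{t<K}\ell_t(y_t)+2m\eta K+C .
\]
\end{enumerate}
The constants $C_*$, $C$ and $1/c$ are bounded by absolute polynomials in $\Gamma$.
\end{theorem}
\begin{proof}
Neither the closed loop nor the constants depend on $K$, so it suffices to prove the claims for $t\le K$. We use the notation of the previous subsection. By Lemmas~\ref{lem:deriv} and~\ref{lem:tube}, on the ball of radius $c_1\eta$ about $\bar x_t$, both $\pi_t^\eta$ and $\bar\pi_t$ have first derivatives bounded by $C\eta^{-1/2}$ and second derivatives bounded by $L=C\eta^{-3/2}$. Directional bounds suffice here, because the norm of a symmetric bilinear map between Euclidean spaces is attained on the diagonal. We choose $C_*$ so that $\varepsilon_T\le c\eta^5$, with $c$ as small as the steps below require.

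\emph{Parts (i) and (ii).} For $\|\xi\|\le c_1\eta$,
\[
\|\pi_t^\eta(\bar x_t+\xi)-\bar u_t-\bar J_t\xi\|\le\varepsilon_T+\tfrac12L\|\xi\|^2 .
\]
We have $2\gamma_0\varepsilon_T\le c_1\eta/2$ and $2L\gamma_0^2\varepsilon_T\le1$. Lemmas~\ref{lem:smallgain} and~\ref{lem:long} show that the closed loop is defined and that
\begin{equation}\label{eq:close}
\|z_t-\bar z_t\|\le2\gamma_0\varepsilon_T .
\end{equation}
Part (ii) follows with $r_\eta=c_1\eta/2$. Part (i) follows because $z_t$ is the first step of a plan with $\Lambda_t\le C_2$.

\emph{Part (iv).} Take finite differences of $\pi_t^\eta-\bar\pi_t$ at $\bar x_t$, with step $\sqrt{\varepsilon_T}\le c_1\eta$. They show that its Jacobian there has norm at most $(2+L)\sqrt{\varepsilon_T}$. With \eqref{eq:close}, this gives
\begin{equation}\label{eq:jac}
\|J_t-\bar J_t\|\le\varepsilon':=(2+L)\sqrt{\varepsilon_T}+2L\gamma_0\varepsilon_T\le c\eta .
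\end{equation}
In particular $\varepsilon'\le1/(2\gamma_0)$, so $(J_t)$ has gain $\gamma=2\gamma_0$ by Lemma~\ref{lem:smallgain}. If $\epsilon\le c\eta^3$, then $2L\gamma^2\epsilon\le1$, and $2\gamma\epsilon$ is smaller than both $r_\eta$ and the residuals of $z$. Lemma~\ref{lem:smallgain}, now applied around $z$ to the perturbed policies, proves the rest of (iv).

\emph{Part (iii).} A directional derivative $\zeta_t=(\partial z_t/\partial x_s)\xi_s$ solves \eqref{eq:lin} with feedback $\bar J_t$ and errors $d_t=(J_t-\bar J_t)\xi_t$. Write \eqref{eq:free} as $\|\zeta_t\|\le Ge^{-a(t-s)}\|\xi_s\|$, with $G=C\eta^{-1/2}$ and $a=c\sqrt\eta\le1$. By superposition,
\[
\|\zeta_t\|\le Ge^{-a(t-s)}\|\xi_s\|+\varepsilon'\|\zeta_t\|+\Gamma G\varepsilon'\sum_{j=s}^{t-1}e^{-a(t-j-1)}\|\zeta_j\| .
\]
Thus $Y=\max_{s\le t\le K}e^{a(t-s)/2}\|\zeta_t\|$ satisfies $Y\le G\|\xi_s\|+C\varepsilon'Y/\eta$. By \eqref{eq:jac}, $Y\le2G\|\xi_s\|$. The second claim follows by integrating along the segment from $x_0$ to $x_0'$, which lies in $\X_0$.

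\emph{Part (v).} Apply \eqref{eq:pair} to $\bar z$ and $y$. By convexity, $\ell_t(\bar z_t)-\ell_t(y_t)\le\mu_t-\mu_{t+1}+m\eta$. Here $\mu_0=0$, and $|\mu_K|\le C$ by \eqref{eq:C1}. Also $|\ell_t(z_t)-\ell_t(\bar z_t)|\le\eta$ by \eqref{eq:close}. Summing over $t<K$ finishes the proof.
\end{proof}

For a fixed instance and horizon, the Hessian bound of \cite[Theorem 4.8]{source} is $O(1/\eta)$ as $\eta\to0$, which is smaller than the bound in (ii). The constant in (ii), however, is uniform over instances and horizons.

\subsection{Learning Guarantees for Barrier MPC}

\begin{corollary}\label{cor:learn}
In the setting of Theorem~\ref{thm:main}, let $K\le\infty$. For $t<K$, let $\hat\pi_t$ have an $\hat L$-Lipschitz Jacobian within distance $r_\eta$ of the demonstrated state $x_t$, and suppose that
\[
\|\hat\pi_t(x_t)-\pi_t^\eta(x_t)\|\le\epsilon_0,\qquad
\|\partial_x\hat\pi_t(x_t)-\partial_x\pi_t^\eta(x_t)\|\le\epsilon_1 .
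\]
If $\epsilon_0\le c\min\{\eta^{7/4},\eta^{3/2}/\hat L\}$ and $\epsilon_1\le c\eta^{3/4}$, then the closed loop $\hat z$ of $\hat\pi$ from $x_0$ is strictly feasible and
\[
\|\hat z_t-z_t\|\le C\eta^{-3/4}\epsilon_0\qquad\text{for all }t<K .
\]
For finite $K$, it satisfies Theorem~\ref{thm:main}(v) with $3m\eta$ in place of $2m\eta$.
\end{corollary}
\begin{proof}
The bound $\epsilon_0\le c\eta^{7/4}$ makes $2\gamma\epsilon_0$ smaller than $r_\eta$, than the residuals of $z$, and than $\eta/\Gamma$. For $\|\xi\|\le2\gamma\epsilon_0$, Taylor's theorem gives
\[
\|\hat\pi_t(x_t+\xi)-u_t-J_t\xi\|\le\epsilon_0+(\epsilon_1+\hat L\gamma\epsilon_0)\|\xi\|\le\epsilon_0+\frac{\|\xi\|}{2\gamma}.
\]
All the claims now follow from Lemma~\ref{lem:smallgain}.
\end{proof}

To compare with \cite{source}, adopt its model of the learner. Given $N$ demonstrations, the learner attains $\epsilon_0=\alpha_0/N$ and $\epsilon_1=\alpha_1/N$ with probability $1-\delta$ over a fresh initial state in $\X_0$. It is as smooth as the expert, so that $\hat L=C\eta^{-3/2}$. Then
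\[
N\ge C\max\{\alpha_0\,\eta^{-3},\ \alpha_1\,\eta^{-3/4}\}
\]
demonstrations give feasibility and imitation error at most $C\eta^{-3/4}\alpha_0/N$, with probability $1-\delta$. Stability is no longer a hypothesis. The rollout length can enter only through the supervised learning constants $\alpha_0$ and $\alpha_1$.

\section{Lower Bounds}

\subsection{Sharpness of the Stability Bound}

\begin{theorem}\label{thm:sharp}
There is an absolute constant $c_0>0$ with the following property. Let $0<\eta\le1/6$ and $T\ge1$, and run barrier MPC on Example~\ref{ex:thrust} from $x_0=0$.
\begin{enumerate}[(i)]
\item If $a_t\equiv1$, then $\partial x_t/\partial x_0\ge e^{-4\sqrt\eta\,t}$ for all $t$.
\item For a sequence $(a_t)$ depending on $\eta$, we have $\sup_t\partial x_t/\partial x_0\ge c_0\eta^{-1/2}$.
\item For a sequence $(a_t)$ depending on $\eta$, every gain of the closed-loop Jacobians is at least $c_0\eta^{-3/4}$.
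\end{enumerate}
\end{theorem}
\begin{proof}
The stage cost $\ell_t^\eta$ is minimized at $x=0$ and $u=(b,b)$, where $\eta/b=1+b+\eta/(1-b)$. In particular $b<\eta$. This point is a steady state, so every plan from $0$ stays there. The second derivative of the cost is $1+2\eta\le2$ in the state and at least $\eta/b^2\ge1/\eta$ in each input. The net input $u^{(1)}-u^{(2)}$ therefore has weight $R\ge1/(2\eta)$ in the linearized problem, and
\[
\frac{\partial x_{t+1}}{\partial x_t}=\frac{a_t}{1+P_{t+1}/R}\ \ge\ a_te^{-P_{t+1}/R}.
\]
Here $P_{t+1}$ is obtained by running the Riccati recursion $P\mapsto1+2\eta+a_j^2P/(1+P/R)$ backward from $P=0$ at the end of the window used at time $t$.

If $a_t\equiv1$, the iterates stay below the positive fixed point, which satisfies $P^2\le2(R+P)$. Hence $P/R\le2/R+\sqrt{2/R}\le4\sqrt\eta$. This proves (i).

Next let $a_t=1$ for $t<n$, $a_t=2$ for $n\le t<n+k$, and $a_t=0$ afterwards. Comparison with zero input gives $P_t\le2(n+\frac43 4^k)$ for $1\le t\le n$, and $P_t\le\frac83 4^{n+k-t}$ for $n<t\le n+k$. So for every $s\le n$,
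\[
\frac{\partial x_{n+k}}{\partial x_s}\ge2^k\exp\Big(-8\eta\big(n^2+(n+1)4^k\big)\Big).
\]
For (ii), take $n=0$ and the largest $k$ with $4^k\le1/\eta$. For (iii), take $n=\lfloor\eta^{-1/2}\rfloor$ and the largest $k$ with $4^k\le\eta^{-1/2}$. The errors $d_t=(1,0)$ for $t<n$, and $d_t=0$ afterwards, then produce $\xi_{n+k}\ge e^{-24}n2^k\ge e^{-24}\eta^{-3/4}/4$.
\end{proof}

\subsection{Optimal Regret with Finite Preview}

A controller has \emph{preview $T$} if its input at time $t$ depends only on $x_0$, the data of steps $0,\dots,t+T$, and its own randomness. Its \emph{regret} over $K$ steps is its total cost minus the least total cost of a feasible trajectory from $x_0$. Without constraints, the regret of MPC decays exponentially in $T$ \cite{lin21}. With constraints, the worst-case decay is quadratic.

\begin{theorem}\label{thm:regret}
\begin{enumerate}[(i)]
\item Let Assumption~\ref{ass:main} hold and let $x_0\in\X_0$. Let $T\ge3$ be large enough that $\eta=(2C_*\log T/T)^2$ is at most $1/m$. Barrier MPC with this weight is feasible for all time, and its regret over $K$ steps is at most $CmK\log^2T/T^2+C$.
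\item Let $T\ge1$, and let $K$ be a multiple of $T+2$. For every controller with preview $T$ that respects the input constraints, there is an instance with $m=6$, $\Gamma=4$ and $x_0\in\X_0$ on which its expected regret is at least $K/(2(T+2)^2)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) We may assume that $C_*\ge1$. Then $\log(1/\eta)\le2\log T$, so Theorem~\ref{thm:main} applies.

(ii) Modify Example~\ref{ex:thrust}, with $a_t=1$ and $x_0=0$, in consecutive blocks of steps $j=0,\dots,T+1$. At $j=0$ the cost is $\frac12\|z\|^2$. At $j=T+1$ it is $\frac12\|z\|^2+\chi x$, where $\chi$ is a fresh uniform sign, and the dynamics are $A=0$, $B=0$. Every block thus starts at the state $0$. Within a block, the controller pays at least
\[
\sum_{j=1}^T\big(u_j^{(1)}+u_j^{(2)}\big)+\chi x_{T+1}\ \ge\ \chi x_1 .
\]
The right side has mean zero, since $x_1$ is chosen before $\chi$ is revealed. Knowing $\chi$, one can move to $x_1=-\chi/(T+2)$ with a single thruster and then coast, at total cost $-1/(2(T+2))$. Sum over the blocks, and fix a sequence of signs on which the regret is at least its mean.
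\end{proof}

Part (ii) also shows that the horizon required in Theorem~\ref{thm:main} is optimal up to its logarithm. No controller can guarantee the cost bound (v) for all $K$ with preview $o(\eta^{-1/2})$.

\section{Discussion}

Barrier MPC was proposed as an expert because it is smooth. We have shown that, for linear systems and a long enough prediction horizon, it is also recursively feasible and incrementally stable, with a worst-case gain of order $\eta^{-3/4}$. The barrier keeps every residual above a multiple of $\eta$, so the linearized closed loop is nearly optimal for a quadratic problem with condition number $O(1/\eta)$. An average of exact MPC laws need not inherit any such optimality.

The analysis needs linear dynamics and exact preview, and we have not optimized the polynomials in $\Gamma$. We do not claim that the Hessian bound $\eta^{-3/2}$ or the tolerance $\eta^3$ is sharp. Our lower bounds use time-varying data, or costs that are not minimized inside the constraints, so regulation to an interior equilibrium may allow better exponents. Finally, Corollary~\ref{cor:learn} reduces imitation to supervised learning of values and Jacobians, and does not bound the difficulty of that problem.

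\begin{thebibliography}{99}\small
\bibitem{source} D.~Pfrommer, S.~Padmanabhan, K.~Ahn, J.~Umenberger, T.~Marcucci, Z.~Mhammedi and A.~Jadbabaie. Improved sample complexity of imitation learning for barrier model predictive control. arXiv:2410.00859, 2024.
\bibitem{ross} S.~Ross, G.~Gordon and J.~A.~Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. \emph{AISTATS}, 2011.
\bibitem{pitfalls} M.~Simchowitz, D.~Pfrommer and A.~Jadbabaie. The pitfalls of imitation learning when actions are continuous. \emph{COLT}, 2025.
\bibitem{tasil} D.~Pfrommer, T.~Zhang, S.~Tu and N.~Matni. TaSIL: Taylor series imitation learning. \emph{NeurIPS}, 2022.
\bibitem{wills} A.~G.~Wills and W.~P.~Heath. Barrier function based model predictive control. \emph{Automatica}, 2004.
\bibitem{feller} C.~Feller and C.~Ebenbauer. Relaxed logarithmic barrier function based model predictive control of linear systems. \emph{IEEE Transactions on Automatic Control}, 2017.
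\bibitem{boccia} A.~Boccia, L.~Gr\"une and K.~Worthmann. Stability and feasibility of state constrained MPC without stabilizing terminal constraints. \emph{Systems \& Control Letters}, 2014.
\bibitem{shima} R.~Shima, A.~Gokhale, A.~Davydov and F.~Bullo. Regularized model predictive control via contractivity and implicit Lur'e analysis. arXiv:2607.00383, 2026.
\bibitem{hertneck} M.~Hertneck, J.~K\"ohler, S.~Trimpe and F.~Allg\"ower. Learning an approximate model predictive controller with guarantees. \emph{IEEE Control Systems Letters}, 2018.
\bibitem{liyou} X.~Li and K.~You. ReLU networks for model predictive control: network complexity and performance guarantees. arXiv:2601.16764, 2026.
\bibitem{lin21} Y.~Lin, Y.~Hu, G.~Shi, H.~Sun, G.~Qu and A.~Wierman. Perturbation-based regret analysis of predictive control in linear time varying systems. \emph{NeurIPS}, 2021.
\bibitem{shin} S.~Shin, M.~Anitescu and V.~M.~Zavala. Exponential decay of sensitivity in graph-structured nonlinear programs. \emph{SIAM Journal on Optimization}, 2022.
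\bibitem{lin22} Y.~Lin, Y.~Hu, G.~Qu, T.~Li and A.~Wierman. Bounded-regret MPC via perturbation analysis: prediction error, constraints, and nonlinearity. \emph{NeurIPS}, 2022.
\bibitem{mckenzie} L.~W.~McKenzie. Turnpike theory. \emph{Econometrica}, 1976.
\bibitem{demko} S.~Demko, W.~F.~Moss and P.~W.~Smith. Decay rates for inverses of band matrices. \emph{Mathematics of Computation}, 1984.
\bibitem{duchi} J.~C.~Duchi, P.~L.~Bartlett and M.~J.~Wainwright. Randomized smoothing for stochastic optimization. \emph{SIAM Journal on Optimization}, 2012.
\end{thebibliography}

\appendix
\section{Technical Results on Difference Equations}\label{app}

\begin{lemma}\label{lem:scalar}
Let $0<\alpha\le1$ and $\beta\ge0$. Suppose that $\nu_t-\nu_{t+1}\ge\alpha|\nu_t|-\beta$ for $s\le t\le n$. Then, for $s\le t\le n+1$,
\[
-\frac\beta\alpha-e^{-\alpha(n+1-t)/2}(\nu_{n+1})_-\ \le\ \nu_t\ \le\ \frac\beta\alpha+e^{-\alpha(t-s)}(\nu_s)_+ .
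\]
\end{lemma}
\begin{proof}
Considering the two signs of $\nu_t$ gives
\[
(\nu_{t+1})_+\le(1-\alpha)(\nu_t)_++\beta,\qquad(1+\alpha)(\nu_t)_-\le(\nu_{t+1})_-+\beta .
\]
Iterate the first inequality forward and the second backward, using $1-\alpha\le e^{-\alpha}$ and $1+\alpha\ge e^{\alpha/2}$.
\end{proof}

\begin{lemma}\label{lem:costate}
Under Assumption~\ref{ass:main}, suppose that $y_t+M_t^\top p_{t+1}=E^\top p_t$ for $s\le t\le n$. Then
\[
\|p_t\|\le2\Gamma^2\Big(\sum_{j=t}^n\theta^{j-t}\|y_j\|+\theta^{n+1-t}\|p_{n+1}\|\Big).
\]
\end{lemma}
\begin{proof}
Multiply the equation by $N_t=[I\ \ (J_t^\circ)^\top]$, whose norm is at most $2\Gamma$. This gives $p_t=N_ty_t+(A_t+B_tJ_t^\circ)^\top p_{t+1}$. Hence $p_t=\sum_{j=t}^n\Psi(j,t)^\top N_jy_j+\Psi(n+1,t)^\top p_{n+1}$, and Assumption~\ref{ass:main}(iii) gives the bound.
\end{proof}

\begin{lemma}\label{lem:decay}
Under Assumption~\ref{ass:main}, let $I\preceq W_t\preceq\kappa I$, and let $\zeta_t=(\xi_t,v_t)$ and $\psi_t$ solve
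\begin{equation}\label{eq:ham}
\xi_{t+1}=M_t\zeta_t,\qquad W_t\zeta_t+M_t^\top\psi_{t+1}=E^\top\psi_t,\qquad s\le t\le n .
\end{equation}
Then for $s\le t\le n$, with constants independent of $\kappa$,
\begin{align*}
\|\zeta_t\|^2+\frac{\|\psi_t\|^2}\kappa\ \le\ &Ce^{-c(t-s)/\sqrt\kappa}\min\big\{\ip{\psi_s}{\xi_s}_+,\ \kappa\|\xi_s\|^2\big\}\\
&+Ce^{-c(n-t)/\sqrt\kappa}\,\|\psi_{n+1}\|\big(\|\psi_{n+1}\|+\|\xi_{n+1}\|\big).
\end{align*}
\end{lemma}
\begin{proof}
Let $e_t=\zeta_t^\top W_t\zeta_t$ and $\mu_t=\ip{\psi_t}{\xi_t}$. Pairing the second equation of \eqref{eq:ham} with $\zeta_t$ gives $\mu_t-\mu_{t+1}=e_t$. Define $S_{n+1}=\|\psi_{n+1}\|^2/\kappa$ and $S_t=e_t+\theta S_{t+1}$. We have $\|W_t\zeta_t\|^2\le\kappa e_t$. Lemma~\ref{lem:costate} and the Cauchy--Schwarz inequality therefore give, for $t\le n$,
\begin{equation}\label{eq:S}
\|\zeta_t\|^2\le S_t,\qquad\|\psi_t\|\le2\Gamma^3\sqrt{\kappa S_t}.
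\end{equation}
So $\nu_t=\mu_t-\theta S_t$ satisfies $|\nu_t|\le3\Gamma^3\sqrt\kappa\,S_t$ for $t\le n$, and
\[
\nu_t-\nu_{t+1}=\frac{S_t}\Gamma\ge\alpha|\nu_t|,\qquad\alpha=\frac1{3\Gamma^4\sqrt\kappa}.
\]
Lemma~\ref{lem:scalar} with $\beta=0$ bounds $\nu_t$ from above and $\nu_{t+1}$ from below. It follows that
\[
S_t\le\Gamma\big(e^{-\alpha(t-s)}(\nu_s)_++e^{-\alpha(n-t)/2}(\nu_{n+1})_-\big).
\]
At the left end, $\nu_s\le\mu_s$. By \eqref{eq:S} and $\theta\ge\frac12$, we also have
\[
\nu_s\le2\Gamma^3\sqrt{\kappa S_s}\,\|\xi_s\|-\tfrac12S_s\le2\Gamma^6\kappa\|\xi_s\|^2 .
\]
At the right end, $|\nu_{n+1}|\le\|\psi_{n+1}\|(\|\psi_{n+1}\|+\|\xi_{n+1}\|)$, since $\kappa\ge1$. Combining these bounds with \eqref{eq:S} proves the lemma.
\end{proof}

\end{document}
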